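# Lower Bounds on the Number of Hidden Nodes in Deterministic On-line Learning of Depth Two Networks with Constant Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer, Kwek, Maass and Warmuth learn depth two networks with hidden threshold gates of constant fan-in $d$, over inputs from $\{-P,\dots,P\}^N$, with on-line loss logarithmic in $NP$. Their hypotheses have far more hidden nodes than the target. We show that this is unavoidable for deterministic learners with depth two hypotheses of fan-in $d\ge2$, when the output node is linear (square loss) or logistic (entropic loss). This holds even for noise-free targets with two hidden nodes, and with unlimited computation.

If the loss and the $L_1$-norm of the output weights are polylogarithmic in $NP$, then hypotheses with arbitrary sigmoidal hidden nodes need $N^{d/2-\varepsilon}P^{\lfloor d/2\rfloor/2-\varepsilon}$ of them, for every $\varepsilon>0$ and large $NP$. For the same targets $O(N^{(d+1)/2}P^{d/2}\ln NP)$ nodes suffice. Without any bound on the weights, loss $L$ still requires $\Omega(N^{d/2}P^{1/4}/L)$ threshold nodes.

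## 1 Introduction

This paper asks how wide the hypotheses of an on-line learner for depth two networks have to be. The input patterns come from $\mathbf Z_P^N$, where $\mathbf Z_P=\{-P,\dots,P\}$. Each hidden node reads at most $d$ inputs, where $d$ is constant and $2\le d\le N$. The output node applies a transfer function $\phi$ to a weighted sum $g$ of the hidden nodes. We treat two cases together: the identity function with the square loss, and the logistic function with the entropic loss.

Before trial $t$ the learner chooses a hypothesis $g_t$. It then receives a pattern $x_t$, predicts $\phi(g_t(x_t))$, and is told the desired output. A sequence of trials is *noise-free* for a target $f$ if the desired outputs are $\phi(f(x_t))$.

The algorithms of Auer, Kwek, Maass and Warmuth [AKMW96] have total loss $O(\ln NP)$ on noise-free sequences when the target has threshold gates as hidden nodes and output weights of constant $L_1$-norm. Their hypotheses obey the same norm bound, but contain one hidden node for every threshold function of fan-in $d$. This is exponentially many in the length $d\log P$ of the input to a single gate. The nodes are therefore handled implicitly, by the "virtual weights" of Maass and Warmuth [MW95].

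One might hope to replace the virtual network by a small explicit one, for example by sampling its hidden nodes. We show that no deterministic algorithm can do this, even if the target is the difference of two threshold gates. With polylogarithmic loss and output weights, the number of hidden nodes needed for these targets is $(NP)^{\Theta(d)}$. Thus the hypothesis must be as large as a fixed power of a look-up table for all functions of $d$ inputs.

For the class of all such targets our upper and lower exponents differ by a constant factor. For two subclasses they meet. A class of strips needs width about $P^{\lfloor d/2\rfloor/2}$ when $N$ is fixed, and a class of equality tests needs width $N^{(d+1)/2}$, up to logarithmic factors, when $P\ge N$.

### 1.1 Related results

Lower bounds for restricted hypotheses have a long history in classification. Our adversary is a real-valued version of Angluin's approximate fingerprints [Ang90]. Maass and Turán [MT94] proved lower bounds for learning geometric concepts on a grid, including intersections of halfspaces.

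In classification, a modest enlargement of the hypotheses removes such obstacles. Hanneke, Livni and Moran [HLM21] attain the optimal mistake bound, up to a constant, with majority votes whose size is proportional to the dual VC dimension. Our hard targets are $\{0,1\}$-valued, and their dual VC dimension is at most $N\log_2(2P+1)$. With a *threshold* output node they can therefore be learned with $O(N\ln 2P)$ hidden nodes and $O(\ln NP)$ mistakes. Our results show that there is no such theorem for averages under the square loss.

Doron-Arad, Mehalel and Mossel [DMM26] study noise-free on-line regression with ReLU networks. Assuming Gap-ETH, they prove a loss lower bound for efficient proper learners. Our bounds use no complexity assumption and apply to hypotheses much wider than the target.

As in the depth separation of Eldan and Shamir [ES16], we use that the Fourier transform of a hidden node is supported on a line. Here, however, the target is itself a tiny depth two network. We cut frequency space into angular pieces in the manner of curvelets and shearlets [CD04, GKL06]. The upper bound combines exponential weights [FS97] with sampling in isotropic position [Rud99, Tro15].

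### 1.2 Organization of the paper

Section 2 describes the targets and the idea of the proof. Section 3 starts with the adversary, and Section 3.1 states the lower bounds. Section 3.2 reduces $N$ inputs to $d$ inputs, and Section 3.3 proves the main bound. Sections 3.4 and 3.5 treat unbounded weights. Section 4 gives the upper bounds. Implicit constants may depend on $d$ and $\varepsilon$.

## 2 The targets

Consider a random thin strip in the plane which contains a fixed small square, its *core*. A distant point is unlikely to lie in the strip. An adversary can therefore answer 1 on the core and 0 at distant points for many trials without contradicting every strip. The learner is forced to form a hypothesis which is 1 on the core and nearly 0 far away.

A hidden node which helps to form this bump extends to distant points, where it has to be weak. Hence many nodes are needed. If the plane is $n$ times larger than the core, we will need about $\sqrt n$ of them. We make $n$ large by using about $d/2$ inputs as the digits of each planar coordinate.

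Fix $d$ disjoint groups of $m=\lfloor N/d\rfloor$ input variables. A *transversal* $S$ contains one variable from each group, and $x_S$ is the vector of their values. We write $[\cdot]$ for the indicator of a condition.

**Strips.** Let $q\ge0$ and $J\ge1$ be integers, and let $1\le\rho<P/(4d+4)$. Define an integer linear map $\Phi$ on $\mathbf R^d$ by
$$z'_i=z_i-qz_{i+2},\qquad (\Phi z)_i=(d+1)z'_i-\sum_{j=1}^d z'_j,$$
where $z_{d+1}=z_{d+2}=0$. This map is invertible, and
$$z'_i=\frac{(\Phi z)_i+\sum_j(\Phi z)_j}{d+1},\qquad z_1=z'_1+qz'_3+q^2z'_5+\cdots,\qquad z_2=z'_2+qz'_4+\cdots .$$
Let $\ell_\theta$ be the linear form with $\ell_\theta(\Phi z)=z_1+\theta z_2$. The strips are the functions
$$f_{S,\theta}(x)=\big[\,|\ell_\theta(x_S)|\le2\rho\,\big],\qquad \theta\in\{1/J,2/J,\dots,1\}.$$

By the inversion formulas, all coefficients of $\ell_\theta$ lie in $[c,2c]$ for some $c\ge1/(d+1)$. If one argument equals $P$ and the others are at least $-P/(4d)$, then $\ell_\theta\ge cP/2>2\rho$. Thus
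$$f_{S,\theta}(x)=0\quad\text{if some entry of $x_S$ is $P$ and none is below $-P/(4d)$.}\tag{1}$$

**Equality tests.** The test $f_S$ is 1 if all entries of $x_S=(\xi_1,\dots,\xi_d)$ are equal, and 0 otherwise. Equality holds exactly when $\sum_{j\ge2}(4P+1)^j(\xi_j-\xi_1)=0$.

On $\mathbf Z_P^N$, every strip and every equality test is a difference of two threshold gates of fan-in $d$.

## 3 Lower bounds for the on-line model

All our lower bounds start from one hypothesis which the learner can be forced to use. For a distribution $\mu$ on finitely many $\{0,1\}$-valued targets, let $p(x,y)=\mu\{f:f(x)\ne y\}$.

**Lemma 1** *Suppose a deterministic algorithm has total loss at most $L\ge1$ on all noise-free sequences for these targets. Then for every $\tau>0$ it uses, after some such sequence, a hypothesis $g$ with*
$$|g(x)-y|\le\Lambda\sqrt{p(x,y)}+\tau\qquad\text{for all }x\in\mathbf Z_P^N,\ y\in\{0,1\}.\tag{2}$$
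*Here $\Lambda=CL$ for an absolute constant $C\ge1$.*

**Proof.** Let $\mathrm{loss}(y,u)$ be the loss of predicting $\phi(u)$ when the desired output is $\phi(y)$. It equals $(u-y)^2$ for the identity and $\int_y^u(\phi(v)-\phi(y))\,dv$ for the logistic function. In both cases, for $y\in\{0,1\}$,
$$|u-y|=O\big(\sqrt{\mathrm{loss}(y,u)}+\mathrm{loss}(y,u)\big).\tag{3}$$

Fix a small $\tau'>0$. As long as there is a pair $(x,y)$ with $p(x,y)\le1/2$ on which the current hypothesis has loss greater than $2Lp(x,y)+\tau'$, the adversary presents $(x,\phi(y))$.

Let $s_t$ be the sum of the values $p(x,y)$ over the first $t$ trials. If $s_{t-1}<1/2$ then $s_t<1$, so some target agrees with all $t$ examples. Hence $2Ls_t+t\tau'<L$, and in particular $s_t<1/2$. By induction the sequence remains noise-free and ends after at most $L/\tau'$ trials. Let $g$ be the final hypothesis.

If $p(x,y)\le1/2$, then (2) follows from (3) for small enough $\tau'$. Otherwise take a target $f$ which agrees with the sequence. The adversary could present $(x,\phi(f(x)))$ next, so $\mathrm{loss}(f(x),g(x))\le L$. By (3), $|g(x)-y|=O(L)$, which again gives (2). □

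We also need to separate the contributions of different sets of variables. Fix a *rest value* for each variable. Let $x^T$ agree with $x$ on $T$ and have the rest values elsewhere. Möbius inversion gives
$$g(x)=\sum_S g_S(x),\qquad\text{where}\quad g_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(x^T).\tag{4}$$
A hidden node contributes to $g_S$ only if it reads every variable of $S$. Thus $g_S=0$ for $|S|>d$, and each node contributes to at most one $g_S$ with $|S|=d$.

### 3.1 Results

**Definition 2** *A sigmoidal node computes $\sigma(c_0+c\cdot x)$, where $\sigma:\mathbf R\to[0,1]$ is nondecreasing. The function $\sigma$ may differ from node to node, and the weights $c_0,c$ are unrestricted.*

*A $(K,L)$-learner, where $K,L\ge1$, is a deterministic on-line algorithm with two properties. Its hypotheses are weighted sums of at most $K$ hidden nodes of fan-in at most $d$. Its total loss is at most $L$ on every noise-free sequence whose target is a difference of two threshold gates of fan-in at most $d$.*

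*The learner has norm $V$ if the output weights of each hypothesis have $L_1$-norm at most $V$.*

The algorithms of [AKMW96, Theorem 2(a),(b)] are such learners, with $V=2$ and $L=O(\ln NP)$. They split blocks of hidden nodes after seeing $x_t$, but splitting changes no weights. Their hypothesis is therefore determined before $x_t$ arrives.

**Theorem 3** *Let $N\ge d\ge2$ and $P\ge1$. For the identity function with the square loss, and for the logistic function with the entropic loss, every $(K,L)$-learner satisfies the following.*

*(a) Let $0<\varepsilon\le1$ and $P\ge P_0(d,\varepsilon)$. If the hidden nodes are sigmoidal, the norm is $V$, and $L,V\le P^{\varepsilon/(12d)}$, then*
$$K\ge N^{d/2}\,P^{\lfloor d/2\rfloor/2-\varepsilon}.$$
*This holds even if the loss bound is required only for a certain class of at most $N^dP^{\lfloor d/2\rfloor}$ strips.*

*(b) If the hidden nodes are threshold gates, with no restriction on the weights, then*
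$$K=\Omega\big(N^{d/2}P^{1/4}/L\big).$$

*(c) Let the hidden nodes be arbitrary functions of $d$ inputs. Then $K=\Omega(N^{d/2}/L)$, and if $P\ge N$ then*
$$K=\Omega\big(N^{(d+1)/2}/L^2\big).$$
*This holds even if the loss bound is required only for equality tests.*

**Corollary 4** *Fix $c\ge1$ and $0<\varepsilon\le1$, and let $NP$ be large. If a $(K,L)$-learner has sigmoidal nodes and norm $V$, and $L,V\le(\ln NP)^c$, then $K\ge N^{d/2-\varepsilon}P^{\lfloor d/2\rfloor/2-\varepsilon}$.*

**Proof.** If $P^{\varepsilon/(12d)}\ge(\ln NP)^c$, use (a). Otherwise $P$ and $L$ are polylogarithmic in $N$, and the first bound of (c) suffices. □

### 3.2 The reduction to $d$ inputs

For $z\in\mathbf R^d$ let
$$|z|_*=\max(|z_1|,|z_2|),\qquad \omega(z)=\sqrt{\frac{\rho}{\rho+|z|_*}}.$$

**Lemma 5** *Let $\mathcal Z$ be a set of points $z\in\mathbf Z^d$ with $\|\Phi z\|_\infty\le P/(4d)$ and $|z_2|\le J$. Suppose a deterministic learner uses at most $K$ sigmoidal nodes of fan-in $d$, has norm $V$ (possibly infinite), and has loss at most $L\ge1$ for all strips.*

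*Then for each transversal $S$ there is a weighted sum $G_S$ of $K_S$ sigmoidal nodes on $\mathbf Z^d$, of norm $V_S$, such that $\sum K_S\le2^dK$ and $\sum V_S\le2^dV$. With $G=\sum_SG_S$, we have for all $z\in\mathcal Z$*
$$|G_S(z)|=O\big(Lm^{-d/2}\omega(z)\big),\tag{5}$$
$$|G(z)|=O(L\,\omega(z)),\qquad\text{and}\qquad |G(z)-1|\le1/P\ \text{ if }|z|_*\le\rho.\tag{6}$$
*If the learner uses threshold gates, then so do the $G_S$.*

**Proof.** Choose $S$ and $\theta$ uniformly, and take $g$ from Lemma 1. Let all rest values be $P$. Let $x(z)$ give the value $(\Phi z)_j$ to every variable of group $j$, and leave ungrouped variables at rest. Put $G_S(z)=g_S(x(z))$. The formula of the network defines this for all $z\in\mathbf Z^d$. The bounds on $K_S$ and $V_S$ follow from (4).

Let $z\in\mathcal Z$, and let $\pi(z)$ be the probability over $\theta$ that $|z_1+\theta z_2|\le2\rho$. There are three cases.

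- If $|z|_*\le\rho$, then $\pi(z)=1$.
- If $|z_2|\ge|z|_*/2>0$, then $\pi(z)\le4\rho/|z_2|+1/J\le10\rho/|z|_*$.
- If $|z_2|<|z|_*/2$, then $\pi(z)=0$ unless $|z|_*\le4\rho$.

Since also $\pi(z)\le1$, we always have $\pi(z)\le11\,\omega(z)^2$.

If $|T|\le d$ and $T$ is not a transversal, then $T$ misses a group. By (1) all targets vanish at $x(z)^T$, so $|g(x(z)^T)|\le\tau$. Hence, up to errors which tend to 0 with $\tau$,
$$G_S(z)=g(x(z)^S),\qquad G(z)=g(x(z)).$$
A random target equals 1 at $x(z)$ with probability $\pi(z)$. By (1), it equals 1 at $x(z)^S$ with probability $m^{-d}\pi(z)$. Since $\mathcal Z$ is finite, (2) gives (5) and (6) for small enough $\tau$. □

### 3.3 Analysis for sigmoidal hidden nodes

We construct a test function which detects the bump $G$, and split it into many small pieces. Each hidden node is seen by only two pieces, apart from an error caused by the grid. The main point is to bound this error for the sum of all remaining pieces at once.

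For a smooth compactly supported function $F$, let $\check F(z)=\int F(\zeta)e^{2\pi i\zeta\cdot z}d\zeta$. For a bounded function $h$ on $\mathbf Z^d$, let
$$\langle h,F\rangle=\sum_{z\in\mathbf Z^d}h(z)\check F(z).$$

**Lemma 6 ([MT92], see [AKMW96, Lemma 3])** *Every threshold function on $\mathbf Z_Q^d$ can be written as $[c_0+c\cdot z\ge1/2]$ with integer weights of absolute value at most $(8Qd)^{3d}$.*

**Lemma 7** *Let $B\ge M\ge4$. Let $F$ be smooth and supported in $[-1/M,1/M]^d$, with $|F|\le1$ and $\sum_z(1+\|z\|_1)|\check F(z)|\le B$. If $F$ vanishes on the line $\mathbf Rw$, then every sigmoidal node $h(z)=\sigma(c_0+w\cdot z)$ satisfies*
$$|\langle h,F\rangle|=O\big((\ln B)/M\big).$$

**Proof.** The series $F^\circ(\zeta)=\sum_z\check F(z)e^{-2\pi i\zeta\cdot z}$ is the $\mathbf Z^d$-periodic extension of $F$. In particular $\sum_z\check F(z)=F(0)=0$, which settles the case of constant $h$. Since $\sigma(u)=\int_0^1[\sigma(u)>v]\,dv$, we may assume that $h$ is the indicator of an open or closed halfspace with normal $w$. Scale $w$ so that $\|w\|_\infty=|w_j|=1$.

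Let $Q=\lceil B^2\rceil$. The points outside $\mathbf Z_Q^d$ carry at most $1/B$ of the mass of $|\check F|$. Lemma 6 gives an affine form of absolute value at least $1/2$ on $\mathbf Z_Q^d$ whose sign represents $h$ there. Multiply it by $\delta=B^{-2}(8Qd)^{-3d}$ and add it to the affine form defining $h$. The result $\ell$ satisfies $|\ell|\ge\delta/2$ and $\operatorname{sgn}\ell=2h-1$ on $\mathbf Z_Q^d$. Its linear part $w'$ satisfies $\|w'-w\|_\infty\le B^{-2}$.

The function $\frac2\pi\int_0^T\sin(2\pi tu)\,dt/t$ is uniformly bounded, and differs from $\operatorname{sgn}u$ by $O(1/(T|u|))$. Taking $T=B^2/\delta$ and $u=\ell(z)$, we get
$$|\langle h,F\rangle|\le O(1/B)+\int_0^T\big(|F^\circ(tw')|+|F^\circ(-tw')|\big)\frac{dt}t .$$

For $t\le1/2$ we have $F^\circ(\pm tw)=F(\pm tw)=0$. The moment bound then gives $|F^\circ(\pm tw')|\le2\pi t/B$. This range contributes $O(1/B)$.

For $t>1/2$ the integrand is at most $2/t$. It vanishes unless $t|w'_j|$ is within $1/M$ of a positive integer. This range contributes $O(\sum_{k\le2T}1/(kM))=O((\ln B)/M)$. □

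**Proof of Theorem 3(a).** Put $\nu=\lfloor d/2\rfloor$ and $H=P^{\varepsilon/(12d)}$, so that $L,V\le H$. Choose
$$M=H^3,\quad \rho=H^4,\quad R=H^7,\quad W=H^{16},\quad q=\lfloor P/H^{17}\rfloor,\quad n=q^\nu,\quad J=P^\nu .$$
For large $P$ we have $q\ge2$ and $\rho<P/(4d+4)$. We call a quantity *negligible* if it is $O(P^{-k})$ for every fixed $k$.

*The domain.* Let $a=(1,0,q^{-1},0,q^{-2},\dots)$ and $b=(0,1,0,q^{-1},0,\dots)$ in $\mathbf R^d$. Let $\mathcal Z$ consist of the integer points
$$z=sa+tb+r\qquad\text{with }|s|,|t|\le nW,\quad \|r\|_\infty\le W.$$
Under the map $z\mapsto z'$, each of $a$ and $b$ goes to a vector with a single nonzero entry, of size at most $q^{1-\nu}$. Hence $\|\Phi z\|_\infty=O(qW)=O(P/H)$ on $\mathcal Z$. Also $|z_2|\le(n+1)W\le J$. So Lemma 5 applies and gives the functions $G_S$ and $G$. Note that $|G|\le2^dV$ on all of $\mathbf Z^d$.

*The test function.* Fix a smooth $\chi:\mathbf R\to[0,1]$ which is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. Write $\xi=a\cdot\zeta$ and $\eta=b\cdot\zeta$, and let
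$$\beta(\zeta)=\prod_{i=1}^d\chi(M\zeta_i),\qquad \Psi(\zeta)=\beta(\zeta)\big(1-\chi(R\xi)\big).$$
The function $\check\beta$ decays rapidly at scale $M$, and $\sum_z\check\beta(z)=1$. We also have $\omega(z)\le\omega(c)\sqrt{1+\|z-c\|_\infty/\rho}$ and $\rho=HM$. Therefore, uniformly in $c\in\mathbf R^d$,
$$\sum_z|\check\beta(z-c)|=O(1),\qquad \sum_z|\check\beta(z-c)|\,\omega(z)=O(\omega(c)),\tag{7}$$
and the points with $\|z-c\|_\infty>\rho$ contribute negligibly to the first sum.

Fourier inversion gives
$$\check\Psi(z)=\check\beta(z)-\int R^{-1}\check\chi(s/R)\,\check\beta(z-sa)\,ds .$$
By (6), the first term contributes $1+o(1)$ to $\langle G,\Psi\rangle$. In the second term we may restrict to $|s|\le HR$ and $\|z-sa\|_\infty\le\rho$, with negligible error. These points $z$ lie in $\mathcal Z$. Using (6), (7) and $\omega(sa)\le\sqrt{\rho/|s|}$, the second term contributes $O(L\sqrt{\rho/R})=O(H^{-1/2})$. Thus, for large $P$,
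$$|\langle G,\Psi\rangle|\ge1/2.\tag{8}$$

*The pieces.* Fix a smooth $\kappa\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbf Z}\kappa(u-j)=1$. Put
$$\Psi_j(\zeta)=\Psi(\zeta)\,\kappa(n\eta/\xi-j).$$
These functions are nonnegative and sum to $\Psi$. On the support of $\Psi$ we have $|\xi|\ge1/(2R)$ and $|\xi|,|\eta|\le2/M$. So only indices $|j|\le nR$ occur. On a line through the origin, either $\xi$ vanishes or $\eta/\xi$ is constant. Hence all but at most two of the $\Psi_j$ vanish on that line.

We can write $\Psi_j(\zeta)=\beta(\zeta)\Gamma(\xi,n\eta-j\xi)$, where
$$\Gamma(\xi,u)=\chi(\xi)\big(1-\chi(R\xi)\big)\kappa(u/\xi).$$
The function $\Gamma$ is supported in $[-1,1]^2$, and its derivatives of order $k$ are $O(R^k)$. Therefore $|\check\Gamma(s,t)|=O\big((1+(|s|+|t|)/R)^{-k}\big)$ for every fixed $k$. Moreover
$$\check\Psi_j(z)=\iint\check\Gamma(s,t)\,\check\beta\big(z-(s-jt)a-ntb\big)\,ds\,dt.\tag{9}$$
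This formula has three consequences.

1. The center $(s-jt)a+ntb$ has second coordinate $nt$. So (7) gives
$$\sum_z|\check\Psi_j(z)|\,\omega(z)=O\Big(\iint|\check\Gamma(s,t)|\sqrt{\frac{\rho}{n|t|}}\,ds\,dt\Big)=O\big(R^{3/2}\sqrt{\rho/n}\big).$$
2. The mass of $|\check\Psi_j|$ outside $\mathcal Z$ is negligible. Indeed, we may restrict (9) to $|s|,|t|\le HR$, and then $|s-jt|$ and $|nt|$ are at most $2nHR^2\le nW$.
3. We have $\sum_z(1+\|z\|_1)|\check\Psi_j(z)|\le P^{O(1)}$.

By (5) and the first two facts,
$$|\langle G_S,\Psi_j\rangle|\le O\big(m^{-d/2}H^{13.5}/\sqrt n\big)+V_S\cdot(\text{negligible}).\tag{10}$$

*Counting the nodes.* Fix $S$. Call $j$ *active* if $\Psi_j$ is not identically zero on $\mathbf Rw$ for the weight vector $w$ of some node of $G_S$. There are at most $\min(2K_S,2nR+1)$ active indices.

The sum of the inactive pieces takes values in $[0,1]$ and vanishes on all these lines. By the third fact it satisfies Lemma 7 with $B=P^{O(1)}$. We apply that lemma to each node of $G_S$, and (10) to each active piece. This gives
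$$|\langle G_S,\Psi\rangle|=O\Big(K_S\,\frac{H^{13.5}}{m^{d/2}\sqrt n}+V_S\,\frac{\ln P}{M}\Big).$$

Now sum over $S$. The second terms add up to $O(H^{-2}\ln P)=o(1)$. So (8) yields
$$K=\Omega\big(m^{d/2}\sqrt n\,H^{-13.5}\big)=\Omega\big(N^{d/2}P^{\nu/2}H^{-13.5-8.5\nu}\big).$$
Finally $13.5+8.5\nu\le11d$ and $H^{12d}=P^\varepsilon$. For large $P$ the spare factor $H^d$ absorbs the constant. The proof used at most $m^dJ$ targets. □

### 3.4 Threshold gates with unbounded weights

Lemma 7 is of no use when the output weights are huge. Instead we read the weights of the gates off the jumps of the hypothesis along a large square.

**Proof of Theorem 3(b).** For bounded $P$ the claim follows from part (c), so let $P$ be large. Take $q=0$, $J=P$, $\rho=\lfloor\sqrt P\rfloor$ and $Q=\lfloor P/(8d(d+1))\rfloor$. Apply Lemma 5 with $\mathcal Z=\mathbf Z_Q^2\times\{0\}^{d-2}$, which we regard as a planar grid. Fix $S$ with $K_S\ge1$, and let $\lambda=Lm^{-d/2}$.

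Choose $z$ uniformly from $\mathbf Z_\rho^2$, and put $\bar z=z+(\lfloor Q/4\rfloor,0)$. Independently choose a uniform integer $t\in[Q/2,Q]$. Let $C_t$ be the cycle of grid points on the boundary of $[-t,t]^2$. Both $z$ and $\bar z$ lie inside it.

Suppose two gates of $G_S$ change value on the same edge of $C_t$. Complement one of them if necessary, so that they agree at the ends of this edge. We say that they *conflict* if they then disagree at $z$ or at $\bar z$.

We claim that a given pair conflicts with probability $O(1/\rho)$. Consider the top side of $C_t$; the other sides are treated in the same way. Up to complementation, both gates compare $z_1$ with an affine function of $z_2$. Let $\delta$ be the difference of these two functions, and let $\Delta$ be the maximum of $|\delta|$ on $[-Q,Q]$.

The gates disagree at $z$ or $\bar z$ with probability $O(\min(1,(\Delta+1)/\rho))$. This settles the case $\Delta<3$. A common edge requires $|\delta(t)|\le1$. If $\Delta\ge3$ and this is possible at all, the slope of $\delta$ is at least $(\Delta-1)/(2Q)$ in absolute value. So it happens with probability $O(1/\Delta+1/Q)$. The claim follows by independence.

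Now suppose there is no conflict. Complement gates so that all are 0 at $z$, adding a constant term to $G_S$. Let $I$ be the set of gates which are 1 at $\bar z$. Going counterclockwise around $C_t$, each gate of $I$ switches from 0 to 1 on exactly one edge. Since there is no conflict, every gate which changes on such an edge belongs to $I$ and switches from 0 to 1 there.

Hence $G_S(\bar z)-G_S(z)$, which is the total weight of $I$, is the sum of the increments of $G_S$ along at most $K_S$ edges of $C_t$. By (5), $G_S$ is $O(\lambda\sqrt{\rho/P})$ on $C_t$ and at $\bar z$. So $|G_S(z)|=O(K_S\lambda\sqrt{\rho/P})$.

If there is a conflict, we still have $|G_S(z)|=O(\lambda)$. This has probability $O(\min(1,K_S^2/\rho))=O(K_S/\sqrt\rho)$. Altogether
$$\mathbf E\,|G_S(z)|=O\big(K_S\lambda P^{-1/4}\big).$$
By (6), the sum of the left sides over $S$ is at least $1/2$. This gives the bound. □

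### 3.5 Arbitrary hidden nodes

**Proof of Theorem 3(c).** Apply Lemma 1 to the uniform distribution on equality tests, with $\tau$ sufficiently small in terms of $N$ and $K$. Let the rest value be $-1$ in the first group and 0 elsewhere. We consider inputs in which each variable is at rest or has a *color* from $\{1,\dots,P\}$. On such an input, $f_S=1$ exactly when all variables of $S$ have the same color.

If $|S|\le d$ and $S$ is not a monochromatic transversal of $x$, then all targets vanish at every $x^T$ with $T\subseteq S$. So (2) and (4) give, up to an error which tends to 0 with $\tau$,
$$g(x)=\sum_{c=1}^P\ \sum_{S\text{ a transversal of color }c}\gamma_{S,c}.\tag{11}$$
Here $\gamma_{S,c}$ is the value of $g_S$ when all of $S$ has color $c$. For each $c$, at most $K$ of these numbers are nonzero.

Let $r=\min\big(P,\,1+\lfloor m/(16d\Lambda^2)\rfloor\big)$. We choose disjoint transversals $S_1,\dots,S_r$ with $\gamma_{S_c,c}\ge1/(2K)$. Given $S_1,\dots,S_{c-1}$, leave their variables at rest and give all other variables color $c$. For this input
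$$p(x,1)\le d(c-1)/m\le1/(16\Lambda^2),$$
so $g(x)\ge3/4-\tau$. By (11) a suitable $S_c$ exists.

Finally give each $S_c$ the color $c$, and leave all other variables at rest. Then $g(x)\ge r/(2K)$, up to the error in (11), while $p(x,0)=r/m^d$. For small $\tau$, (2) gives $r/(3K)\le\Lambda\sqrt{r/m^d}$, that is,
$$K\ge\frac{\sqrt{r\,m^d}}{3\Lambda}.$$
We always have $r\ge1$, and for $P\ge N$ we have $r=\Omega(N/L^2)$. □

## 4 Upper bounds on the number of hidden nodes

We state the result for a general class of targets, and then compare it with Theorem 3. No claim is made about the run time.

**Theorem 8** *Let $\mathcal F$ be a class of functions on $\mathbf Z_P^N$, each a sum of at most $k$ threshold gates of fan-in $d$ with weights $\pm1$. Suppose $\mathcal F$ spans a space of dimension at most $D$. Let $X$ contain one input for each possible vector $(f(x))_{f\in\mathcal F}$.*

*Then there is a deterministic algorithm whose hypotheses have norm at most $k$ and use*
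$$O\Big(k\sqrt{D\ln(2D)\ln(2|X|)}+k\ln(2|X|)\Big)$$
*threshold gates of fan-in $d$. On every sequence with desired outputs in $[-k,k]$, its square loss is at most*
$$\tfrac32L_{\mathcal F}+18k^2\ln|\mathcal F|,$$
*where $L_{\mathcal F}$ is the loss of the best member of $\mathcal F$.*

On noise-free sequences this also covers the logistic function. One runs the algorithm on the values $\phi^{-1}(y_t)$ and uses $\mathrm{loss}(y,u)\le(u-y)^2/8$.

For $k=2$, Lemma 6 gives $\ln|\mathcal F|=O(\ln NP)$, so the noise-free loss is $O(\ln NP)$. We always have $|X|\le(2P+1)^N$ and $D\le\min\big(|\mathcal F|,N^d(2P+1)^d\big)$. For equality tests $|X|\le N^N$ and the loss is $O(\ln N)$. For learners with norm 2 and these loss bounds, we obtain the following widths.

| Targets | Necessary | Sufficient |
|---|---|---|
| Differences of two gates, $NP$ large | $N^{d/2-\varepsilon}P^{\lfloor d/2\rfloor/2-\varepsilon}$ | $O(N^{(d+1)/2}P^{d/2}\ln NP)$ |
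| Strips of Theorem 3(a), $N$ fixed, $P$ large | $P^{\lfloor d/2\rfloor/2-\varepsilon}$ | $O(P^{\lfloor d/2\rfloor/2}\ln P)$ |
| Equality tests, $P\ge N$ | $\Omega(N^{(d+1)/2}/\ln^2N)$ | $O(N^{(d+1)/2}\ln N)$ |

The proof rests on a sampling lemma whose error at each point is proportional to the standard deviation at that point.

**Lemma 9** *Let $f$ be a random member of $\mathcal F$, and let $\bar f(x)$ and $s(x)$ be the mean and standard deviation of $f(x)$. There are $r=O\big(\sqrt{D\ln(2D)\ln(2|X|)}+\ln(2|X|)\big)$ members of $\mathcal F$, with repetitions, whose average $g$ satisfies $|g(x)-\bar f(x)|\le s(x)/2$ for all $x$.*

**Proof.** It suffices to consider $x\in X$. Choose an orthonormal basis for the span of the random variables $f(x)-\bar f(x)$. This gives a random vector $v$ of dimension at most $D$, with mean 0 and identity covariance, such that
$$f(x)-\bar f(x)=s(x)\,a_x\cdot v,\qquad\|a_x\|_2\le1.$$

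The event $\|v\|_2^2\le25D$ has probability at least $24/25$. Draw $v_1,\dots,v_r$ independently, conditioned on this event. By Cauchy–Schwarz, $|a_x\cdot\mathbf Ev_i|\le\frac15\cdot\frac{25}{24}<\frac14$. Also $\mathbf E\,v_iv_i^\top\preceq\frac{25}{24}I$.

We use the matrix Chernoff bound [Tro15, Section 5.1]. For independent positive semidefinite matrices $Y_i$ of dimension at most $D$ and norm at most $B$, it states that
$$\mathbf E\Big\|\sum Y_i\Big\|\le1.72\,\Big\|\sum\mathbf EY_i\Big\|+B\ln D.$$
Hence $\mathbf E\max_x\sum_i(a_x\cdot v_i)^2\le2r+25D\ln D$. Symmetrization and the maximal inequality for Rademacher sums now give
$$\mathbf E\max_{x\in X}\Big|\sum_{i=1}^ra_x\cdot(v_i-\mathbf Ev_i)\Big|\le2\sqrt{2\ln(2|X|)\,(2r+25D\ln D)}.$$
For a suitable $r$ of the stated order, this is at most $r/4$. So some sample has the required property. □

**Proof of Theorem 8.** The loss of each $f\in\mathcal F$ in a trial lies in $[0,4k^2]$. In trial $t$, give $f$ a probability proportional to $\exp(-L_f/(12k^2))$, where $L_f$ is its loss so far. The bound for exponential weights [FS97] states that
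$$\sum_t\mathbf E\,(f(x_t)-y_t)^2\le\frac{L_{\mathcal F}/3+4k^2\ln|\mathcal F|}{1-e^{-1/3}}.$$
As hypothesis $g_t$ take the average which Lemma 9 provides for the current distribution. By Cauchy–Schwarz,
$$(g_t(x_t)-y_t)^2\le\Big(|\bar f(x_t)-y_t|+\tfrac12s(x_t)\Big)^2\le\tfrac54\,\mathbf E\,(f(x_t)-y_t)^2.$$
Summing over the trials gives the loss bound. Each hypothesis has at most $kr$ gates and norm at most $k$. □

## 5 Conclusion

For linear and logistic output nodes, the large hypotheses of [AKMW96] are forced by the learning problem. A deterministic depth two learner of fan-in $d\ge2$, with comparable loss and output weights, needs $(NP)^{\Omega(d)}$ hidden nodes even for targets with two. Replacing the hidden threshold gates by logistic functions or bounded monotone piecewise linear functions does not help. Such a learner can run in time polynomial in $\log P$ only by representing its hypothesis implicitly, as virtual weights do.

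Determinism matters. On a noise-free sequence fixed in advance, a single two-node network drawn from the distribution in the proof of Theorem 8 already has expected total loss $O(\ln NP)$.

Two gaps remain. For all differences of two gates, with bounded output weights, we have located the exponent of $P$ only between $\lfloor d/2\rfloor/2$ and $d/2$. For unbounded output weights, we do not know whether this exponent has to grow with $d$.
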